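# A Short Proof of the Linear Convergence of Gradient Tracking for Strongly Convex Sums of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient tracking allows a network of agents to minimize the average of their losses with a fixed step size. The main theorem of Zhang, Yu and Jia (*Mathematics* **2025**, *13*, 552) gives its linear convergence when the average loss is $\mu$-strongly convex, the local losses are $L$-smooth but possibly nonconvex, and the doubly stochastic mixing matrix has consensus factor $\sigma<1$. We give a short proof, valid for step sizes $0<\alpha\le\min\{(1-\sigma)^2/(8L),\,\mu/(5L^2)\}$, a range that contains the original one. Three estimates show that the largest of three explicitly scaled errors shrinks by the factor $1-\alpha\mu/2$ at every step. No spectral radius, Young inequality or undetermined multiplier is needed. Like the original proof, ours concerns the tracking iteration without the random restarts that the original algorithm permits. We show that the statement is false with restarts and prove a corrected version for smaller steps. Without restarts, a second short argument removes the restriction $\alpha\le\mu/(5L^2)$.

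**Keywords:** decentralized optimization; gradient tracking; sum-of-nonconvex problems; weighted maximum norm; linear convergence

**MSC:** 90C25; 68W15

## 1. Introduction

Decentralized optimization trains a common model on several agents that communicate only with their neighbors. Gradient tracking (GT) [1–4] is one of its basic methods: each agent maintains an estimate of the average gradient, which makes exact convergence possible with a fixed step size. The analysis is complicated by a circular dependence. The optimality error is driven by the consensus error, the consensus error by the tracking error, and the tracking error by both of the others.

Several ways of resolving this dependence are known. Nedić et al. [3] used a small-gain theorem. Qu and Li [4] collected the three errors in a $3\times3$ linear system and bounded its spectral radius, and their explicit bound requires a step size of order at most $(1-\sigma)^2\mu/L^2$. Pu and Nedić [5] applied a determinant criterion to the squared errors, while Xin and Khan [6] bounded the spectral radius with a positive test vector. More recently, Alghunaim [7] gave a one-step quadratic Lyapunov analysis for stochastic GT on time-varying networks, and Tian et al. [8] obtained exact worst-case rates by frequency-domain methods. However, these results are stated for convex local losses. Xin et al. [9] allowed nonconvex local losses under a global Polyak–Łojasiewicz condition, for the adapt-then-combine variant of the iteration.

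Zhang, Yu and Jia [10] use GT to train the sub-networks of a nonstationary fuzzy neural network. They assume that the local losses are $L$-smooth and that only their average is $\mu$-strongly convex. Their Theorem 1 asserts that all three errors converge linearly if

$$
0<\alpha\le\min\left\{\frac{(1-\sigma)^2}{8L},\ \frac{11\mu}{144L^2}\right\}.\tag{1}
$$

At the largest such step size, the iteration complexity is

$$
\mathcal O\left(\max\left\{\frac{L^2}{\mu^2},\ \frac{L}{\mu(1-\sigma)^2}\right\}\log\frac1\varepsilon\right).\tag{2}
$$

Their proof starts from a chain of function-value inequalities. It combines the two network errors with undetermined multipliers, squares the result by a parametrized Young inequality, and adds the optimality error with a further multiplier. Finally, it solves the resulting conditions for the multipliers and the step size.

In this paper, we scale the three errors so that each can be bounded by a fraction of their previous maximum. The three bounds then never have to be added or solved for. The contributions are as follows:

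(i) Under the assumptions of [10], we give a short, self-contained proof of its theorem for the tracking iteration (Theorem 1). It covers the whole range (1) and yields (2). The factor $1-\alpha\mu/2$, obtained in [10] for squared errors, holds here for the errors themselves.

(ii) For the same iteration and assumptions, we show that the first restriction in (1) suffices, which removes the term $L^2/\mu^2$ from (2) (Theorem 2).

(iii) The algorithm of [10] also has a random restart step, which its analysis explicitly sets aside. We show that the theorem cannot hold with this step (Proposition 1). For smaller step sizes and arbitrary network-wide restarts, we prove linear convergence to a neighborhood of the solution (Theorem 3).

Section 2 fixes the notation, and Section 3 describes the algorithm. Section 4 contains the main proof. Section 5 proves (ii) and (iii), which the main proof does not use. Section 6 concludes.

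## 2. Notations and Preliminaries

There are $T$ agents, and vectors in $\mathbb R^N$ are columns with the Euclidean norm. Let $\mathbf 1\in\mathbb R^T$ be the all-ones vector and $\Pi=\mathbf I-\frac1T\mathbf 1\mathbf 1^\top$. For a matrix $\mathbf x\in\mathbb R^{T\times N}$ with rows $x_1^\top,\dots,x_T^\top$, put

$$
\overline x=\frac1T\sum_{t=1}^Tx_t,\qquad \|\mathbf x\|^2=\frac1T\sum_{t=1}^T\|x_t\|^2 .
$$

This is the Frobenius norm divided by $\sqrt T$, a normalization that does not affect rates. It gives $\|\mathbf 1z^\top\|=\|z\|$ for $z\in\mathbb R^N$. Since the decomposition $\mathbf x=\mathbf 1\overline x^\top+\Pi\mathbf x$ is orthogonal,

$$
\|\overline x\|\le\|\mathbf x\|,\qquad \|\Pi\mathbf x\|\le\|\mathbf x\|.\tag{3}
$$

We write $f$ for the global loss and $L$ for the smoothness constant. In [10], these are $L(\cdot)$ and $\mathcal L$.

## 3. Decentralized Update Algorithm

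Agent $t$ holds a differentiable loss $l_t$, and the problem is

$$
\min_{w\in\mathbb R^N}f(w)=\frac1T\sum_{t=1}^Tl_t(w).
$$

Let $G(\mathbf w)\in\mathbb R^{T\times N}$ have rows $\nabla l_t(w_t)^\top$. The agents communicate through a matrix $\mathbf M\in\mathbb R^{T\times T}$ satisfying

$$
\mathbf M\mathbf 1=\mathbf 1,\qquad \mathbf 1^\top\mathbf M=\mathbf 1^\top,\qquad \sigma:=\left\|\mathbf M-\tfrac1T\mathbf 1\mathbf 1^\top\right\|_2<1,\tag{4}
$$

where $\|\cdot\|_2$ is the spectral norm. These are the properties used in Equations (11)–(13) of [10], and we assume them throughout. We put $\delta=1-\sigma\in(0,1]$.

---

**Algorithm 1** Gradient tracking with optional restarts (the DPGE algorithm of [10])

**Input:** step size $\alpha>0$; restart probability $p\in[0,1]$; arbitrary $\mathbf w^0$; $\mathbf y^0=G(\mathbf w^0)$.

For $k=0,1,2,\dots$, using an independent coin at each iteration, set

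$$
\begin{aligned}
\mathbf w^{k+1}&=\mathbf M\mathbf w^k-\alpha\mathbf y^k,\\
\mathbf y^{k+1}&=\begin{cases}\mathbf M\mathbf y^k+G(\mathbf w^{k+1})-G(\mathbf w^k)&\text{with probability }1-p\quad\text{(tracking step)},\\ G(\mathbf w^{k+1})&\text{with probability }p\quad\text{(restart)}.\end{cases}
\end{aligned}
$$

---

We call the case in which every step is a tracking step the *tracking iteration*. The analysis in [10] is restricted to this case just before its Equation (11), and Section 5.2 shows that a restriction is unavoidable.

## 4. Convergence Analysis

We use the same assumption as [10].

**Assumption 1.** *The function $f$ is $\mu$-strongly convex with $\mu>0$, and each $l_t$ is $L$-smooth but not necessarily convex. That is, for all $x,z\in\mathbb R^N$,*

$$
f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\frac\mu2\|z-x\|^2,\qquad \|\nabla l_t(z)-\nabla l_t(x)\|\le L\|z-x\|.
$$

Thus $G$ and $\nabla f$ are $L$-Lipschitz, and $f$ has a unique minimizer $w^*$. Adding the strong convexity inequalities for $(x,w^*)$ and $(w^*,x)$, and using $\nabla f(w^*)=0$, we have

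$$
\langle\nabla f(x),x-w^*\rangle\ge\mu\|x-w^*\|^2,\qquad \|\nabla f(x)\|\le L\|x-w^*\|.\tag{5}
$$

In particular, $\mu\le L$. Denote the optimality, consensus and tracking errors by

$$
e_k=\|\overline w^k-w^*\|,\qquad u_k=\|\Pi\mathbf w^k\|,\qquad v_k=\|\Pi\mathbf y^k\|.
$$

Multiplication by $\mathbf M$ preserves row averages. By induction, $\overline y^k$ is therefore the row average of $G(\mathbf w^k)$, with or without restarts. Since $\nabla f(\overline w^k)$ is the row average of $G(\mathbf 1(\overline w^k)^\top)$, the update and (3) give

$$
\overline w^{k+1}=\overline w^k-\alpha\overline y^k,\qquad \|\overline y^k-\nabla f(\overline w^k)\|\le Lu_k.\tag{6}
$$

Finally, $\Pi\mathbf M=(\mathbf M-\frac1T\mathbf 1\mathbf 1^\top)\Pi$ by (4), so

$$
\|\Pi\mathbf M\mathbf x\|\le\sigma\|\Pi\mathbf x\|.\tag{7}
$$

**Theorem 1.** *Let Assumption 1 and (4) hold, and let*

$$
0<\alpha\le\min\left\{\frac{\delta^2}{8L},\ \frac{\mu}{5L^2}\right\}.\tag{8}
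$$

*Then, along the tracking iteration,*

$$
E_k:=\max\{\mu e_k,\ 4Lu_k,\ \delta v_k\}\qquad\text{satisfies}\qquad E_{k+1}\le\left(1-\frac{\alpha\mu}2\right)E_k .
$$

*Hence $\|\overline w^k-w^*\|^2$, $\|\Pi\mathbf w^k\|$ and $\|\Pi\mathbf y^k\|$ converge linearly to zero, and $E_k\le\varepsilon E_0$ once $k\ge\frac2{\alpha\mu}\log\frac1\varepsilon$. The range (8) contains (1), and at the upper end of either range this iteration count is (2).*

**Proof.** Write $E=E_k$. We bound the three entries of $E_{k+1}$ in turn.

*Optimality error.* By (5) and $\alpha L^2\le\mu/2$,

$$
\|\overline w^k-\alpha\nabla f(\overline w^k)-w^*\|^2\le(1-2\alpha\mu+\alpha^2L^2)\,e_k^2\le\left(1-\tfrac34\alpha\mu\right)^2e_k^2 .
$$

Together with (6) and $Lu_k\le E/4$, this gives

$$
\mu e_{k+1}\le\left(1-\tfrac34\alpha\mu\right)E+\tfrac14\alpha\mu E=\left(1-\tfrac12\alpha\mu\right)E.\tag{9}
$$

*Consensus error.* Apply $\Pi$ to the update of $\mathbf w$. By (7) and $4L\alpha\le\delta^2/2$,

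$$
4Lu_{k+1}\le4L\sigma u_k+4L\alpha v_k\le\sigma E+\tfrac12\delta E=\left(1-\tfrac12\delta\right)E.\tag{10}
$$

*Tracking error.* Apply $\Pi$ to the update of $\mathbf y$, and write $\mathbf w^{k+1}-\mathbf w^k=\Pi\mathbf w^{k+1}-\Pi\mathbf w^k-\alpha\mathbf 1(\overline y^k)^\top$. By (3) and (7),

$$
v_{k+1}\le\sigma v_k+L\|\mathbf w^{k+1}-\mathbf w^k\|\le\sigma v_k+Lu_{k+1}+Lu_k+\alpha L\|\overline y^k\|.\tag{11}
$$

Each of the last three terms is at most $E/4$. For the first this follows from (10), and for the second from the definition of $E$. For the third, (5), (6) and (8) give

$$
\alpha L\|\overline y^k\|\le\alpha L^2(e_k+u_k)\le\frac\mu5\left(\frac E\mu+\frac E{4L}\right)\le\frac E4 .
$$

Therefore

$$
\delta v_{k+1}\le\sigma E+\tfrac34\delta E=\left(1-\tfrac14\delta\right)E.\tag{12}
$$

Since $\alpha\mu\le\alpha L\le\delta/8$, the factor in (9) is the largest of the three, which proves the contraction. The remaining claims follow from $E_k\le\exp(-\alpha\mu k/2)E_0$ and $11/144<1/5$. □

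**Remark 1.** *The weights follow the circular dependence of the errors. The weight $4L$ makes the gradient error in (6) too small to cancel the progress of a gradient step. The weight $\delta$ lets one round of mixing absorb the change in the local gradients. The first restriction in (8) is then what (10) needs, and the second is what (12) needs.*

**Remark 2.** *The closest earlier argument is that of Qu and Li [4], from which the three unsquared errors and the form of their one-step estimates come. The splitting in (11) appears in [10]. Contraction in a weighted maximum norm is the classical principle behind the positive-vector test for nonnegative matrices ([11], Section 8.1), which was applied to GT in [6]. Our contribution is the explicit scaling $(\mu,4L,\delta)$, independent of $\alpha$, together with the reuse of (10) inside (11). This replaces the matrix and its spectral analysis in [4], and all the multipliers and Young inequalities in [10]. The sharp contraction lemma for gradient descent used in [4–6] is also unnecessary, because expanding one square suffices.*

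## 5. Extensions

### 5.1. Larger Step Sizes

The second restriction in (8) can be dropped if the term $\|\overline y^k\|$ in (11) is canceled against the decrease of $f$. Such cancellation is a known device. A version appears in [10], the descent inequality (14) below is the one used for PAGE [12], and it is combined with GT in [13]. Taking the maximum of the two network errors keeps the calculation short.

**Theorem 2.** *Let Assumption 1 and (4) hold, and let $0<\alpha\le\delta^2/(8L)$. Along the tracking iteration, put*

$$
D_k=\max\{4Lu_k,\ \delta v_k\},\qquad V_k=f(\overline w^k)-f(w^*)+D_k^2/L .
$$

*Then $V_{k+1}\le(1-\alpha\mu)V_k$. In particular, all three errors converge linearly, with iteration complexity $\mathcal O\big(\frac L{\mu(1-\sigma)^2}\log\frac1\varepsilon\big)$ at $\alpha=\delta^2/(8L)$.*

**Proof.** The calculation (10) gives $4Lu_{k+1}\le(1-\delta/2)D_k$. Then (11) gives

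$$
\delta v_{k+1}\le\left(1-\tfrac\delta2\right)D_k+\tfrac\delta2\cdot2\alpha L\|\overline y^k\| .
$$

The right-hand side thus bounds $D_{k+1}$. By convexity of the square,

$$
D_{k+1}^2\le\left(1-\tfrac\delta2\right)D_k^2+2\delta\alpha^2L^2\|\overline y^k\|^2.\tag{13}
$$

Let $g=\nabla f(\overline w^k)$. By smoothness,

$$
\begin{aligned}
f(\overline w^{k+1})-f(\overline w^k)&\le-\alpha\langle g,\overline y^k\rangle+\tfrac12\alpha^2L\|\overline y^k\|^2\\
&=-\tfrac\alpha2\|g\|^2+\tfrac\alpha2\|\overline y^k-g\|^2-\tfrac\alpha2(1-\alpha L)\|\overline y^k\|^2 .
\end{aligned}\tag{14}
$$

Minimizing the strong convexity inequality over $z$ gives $\|g\|^2\ge2\mu(f(\overline w^k)-f(w^*))$, and (6) gives $\|\overline y^k-g\|\le D_k/4$. Dividing (13) by $L$ and adding (14), we obtain

$$
V_{k+1}\le(1-\alpha\mu)\big(f(\overline w^k)-f(w^*)\big)+\left(1-\frac\delta2+\frac{\alpha L}{32}\right)\frac{D_k^2}L-\frac\alpha2(1-5\alpha L)\|\overline y^k\|^2 .
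$$

Since $\alpha\mu\le\alpha L\le\delta/8$, the second coefficient is at most $1-\alpha\mu$ and the last term is nonpositive. The final claim follows from $e_k^2\le2V_k/\mu$ and $D_k^2\le LV_k$. □

### 5.2. The Effect of Restarts

Let $\zeta=\|G(\mathbf 1(w^*)^\top)\|$, which vanishes exactly when $w^*$ is stationary for every local loss. The next result shows that the theorem of [10] is false if it is read as including restarts.

**Proposition 1.** *Consider Algorithm 1 under Assumption 1 and (4).*

(a) *If $p>0$ and $\zeta>0$, then for every $\alpha>0$, almost surely $e_k$ and $u_k$ do not both tend to zero. This applies, for example, to the two scalar losses $l_{1,2}(w)=\frac12(w\pm1)^2$.*

(b) *There is an instance with $p=1$, $\zeta=0$ and $\alpha$ satisfying (1) for which the iterates are unbounded.*

**Proof.** (a) Almost surely there are infinitely many restarts. Suppose that $e_k,u_k\to0$ on such a run. Then $\mathbf w^k\to\mathbf 1(w^*)^\top$, so $\alpha\mathbf y^k=\mathbf M\mathbf w^k-\mathbf w^{k+1}\to0$. Along the restart times, however, $\|\mathbf y^k\|=\|G(\mathbf w^k)\|\to\zeta>0$, a contradiction.

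(b) Take $T=2$, $N=1$, $\delta=10^{-3}$, $\mu=10^{-6}$, $\alpha=10^{-8}$, and

$$
l_{1,2}(w)=\tfrac12(\mu\pm1)w^2,\qquad \mathbf M=\begin{pmatrix}1-\delta/2&\delta/2\\ \delta/2&1-\delta/2\end{pmatrix}.
$$

Then $\zeta=0$ and $\sigma=1-\delta$, and Assumption 1 and (1) hold with $L=2$. For $p=1$, the iteration is $\mathbf w^{k+1}=A\mathbf w^k$ with $A=\mathbf M-\alpha\operatorname{diag}(\mu+1,\mu-1)$. We have

$$
\det(\mathbf I-A)=\alpha\big(\delta\mu-\alpha(1-\mu^2)\big)<0 .
$$

Hence the symmetric matrix $A$ has an eigenvalue greater than one. Choose $\mathbf w^0$ to be a corresponding eigenvector. □

A valid statement with restarts thus needs both a residual term and a smaller step size. The proof of Theorem 1 supplies one after a change of weight.

**Theorem 3.** *Let Assumption 1 and (4) hold, and let $0<\alpha\le\min\{\delta^2/(8L),\ \delta\mu/(20L^2)\}$. Put $\theta=8\alpha L/\delta$ and $\widetilde E_k=\max\{\mu e_k,\ 4Lu_k,\ \theta v_k\}$. For every sequence of tracking steps and network-wide restarts,*

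$$
\widetilde E_k\le\max\left\{\left(1-\frac{\alpha\mu}2\right)^k\widetilde E_0,\ 2\theta\zeta\right\}.
$$

*In particular, if $\zeta=0$, all three errors converge linearly to zero for every $p$.*

**Proof.** Write $\rho=1-\alpha\mu/2$ and $E=\widetilde E_k$. Condition (8) holds, and $4L\alpha v_k=\frac\delta2\theta v_k\le\frac\delta2E$. Hence (9) and (10) remain valid for either kind of step.

At a tracking step, the last three terms of (11) are again at most $E/4$ each. Since $\theta\le\delta$, we get $\theta v_{k+1}\le(1-\delta/4)E\le\rho E$.

At a restart, (9) and (10) give

$$
\theta v_{k+1}\le\theta\|G(\mathbf w^{k+1})\|\le\theta\zeta+\theta L(e_{k+1}+u_{k+1})\le\theta\zeta+\frac{5\theta L}{4\mu}\rho E\le\theta\zeta+\tfrac12\rho E .
$$

In both cases $\widetilde E_{k+1}\le\max\{\rho\widetilde E_k,\ 2\theta\zeta\}$, and induction completes the proof. □

## 6. Conclusions and Discussion

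For smooth local losses with a strongly convex average and a mixing matrix satisfying (4), the convergence theorem of [10] for the tracking iteration reduces to the three estimates (9), (10) and (12). They cover the full original step-size range and give the original complexity with a better contraction factor. The same estimates lead to a step-size condition independent of $\mu$ and to a corrected theorem for network-wide restarts. We have not optimized the numerical constants. When every local loss is strongly convex and the mixing matrix is symmetric, sharp rates are given in [8].
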